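# Conservative Online Convex Optimization with Many Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed model is usually judged by several losses, and an update is acceptable only if it degrades none of them. We study online convex optimization in which, for each of $m$ losses and at every round, the learner may trail a default strategy by at most $B$. Rounds may carry different known weights for different losses. We determine the minimax regret of every such problem for every $B>0$, up to factors $m\cdot\mathrm{polylog}$ in the regret and in $B$, and up to the additive regret of an ordinary online algorithm. The answer is given by a one-round problem of safe policy improvement, and is attained by a meta-algorithm, *Conservative Barrier* (CB). We deduce a necessary and sufficient condition for learning with arbitrarily small $B$. With two jointly learnable losses, conservativeness costs only a logarithmic factor. With three, every regret exponent in $(1/2,1]$ occurs.

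**Keywords:** online learning · conservativeness · approachability

## 1 Introduction

An online algorithm can replace a model in production only if it does not perform worse while it learns. Bernasconi de Luca, Vittori, Trovò and Restelli [2] formalized this requirement for Online Convex Optimization (OCO). Their Conservative Projection (CP) algorithm keeps its cumulative loss within a factor $1+\alpha$ of that of a default parameter, at an additive cost of order $1/\alpha^2$ in regret. It moves away from the default only as far as its accumulated advantage allows.

In practice there is rarely a single loss. A spam filter serves customers who price its errors differently, and a public forecast feeds many decisions. Each party then has its own accumulated advantage, and a party with none can block a move that all the others need. Vector-valued methods guarantee that nobody trails the default by more than about $\sqrt T$ after $T$ rounds. This leaves unprotected the early rounds that motivate conservativeness.

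We determine what can be achieved below that level. Let $\omega(\delta,b)$ be the worst-case suboptimality of a designer who knows the data distribution, but must not worsen any loss by more than $b$ under any distribution within relative entropy $\delta$ of it. We show that the minimax regret with allowance $B$ is essentially

$$\sup_{n\le T}\; n\,\omega(1/n,\;B/n).$$

Our contributions are:

- the CB meta-algorithm, which attains this value against any adversary and also allows time-varying defaults (Theorem 1);
- a matching lower bound for every convex problem and every $B$ (Theorem 2);
- an exact criterion for learning with arbitrarily small $B$, and the rates that follow for two losses, for finite games and for three losses (Theorems 3–5).

## 2 Background

For one loss, constant regret to a default is compatible with regret $O(\sqrt{T\log T})$ to the best expert [6,15,23], and coin betting gives analogous results in OCO [21]. Bandit versions are studied in [25,19,14]. All these works manage a single budget.

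Several objectives are usually handled through approachability [3,1]. Applications include subgroup guarantees [4,18] and forecasting for many decision makers [17,20,13]. The guarantees there are of order $\sqrt T$ or larger for each objective. Bounded constraint violation is known under a strictly feasible point [26], and [10] characterizes approachability when the average payoff must stay in an *open* convex set. Neither applies here, because no strict margin exists when the default is optimal for some loss.

The one-round problem defining $\omega$ is a form of safe policy improvement [22], with the relative entropy balls of [24]. One-round characterizations of regret are known for other problems, e.g., [8]. We borrow the reduction of many objectives to one from [1], the use of logarithmic wealth from [16,9], and the duality in Lemma 1 from [12].

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex, let $\tilde\theta\in\Theta$ be the default, and let $\mathcal Y$ be a compact metric space of outcomes. The losses $f_1,\dots,f_m:\Theta\times\mathcal Y\to[0,1]$ are continuous, and convex in $\theta$. The *gains* are

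$$g_i(\theta,y):=f_i(\tilde\theta,y)-f_i(\theta,y).$$

A distribution in place of $y$ denotes an expectation.

At round $t\in[T]$, the adversary announces *stakes* $w_{t,i}\in[0,1]$, which say how much the round counts for each loss. They may represent traffic volumes or subgroup membership. The learner chooses $\theta_t\in\Theta$ as a measurable function of what it has seen. The adversary then chooses and reveals $y_t$. Mixed strategies are covered by taking $\Theta$ to be a simplex.

**Definition 1.** *An algorithm is $B$-conservative if, for all stakes and outcomes, the budgets*

$$Z_{t,i}:=B+\sum_{s<t}w_{s,i}\,g_i(\theta_s,y_s)$$

*are nonnegative for all $i\in[m]$ and $t\le T+1$.*

With unit stakes, the constraint of [2] for each loss implies Definition 1 with $B=\alpha T$. Conversely, suppose that the default's cumulative losses are at least $\epsilon t$, as in [2]. Then Definition 1 with $B=\alpha\epsilon$ implies that constraint.

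Performance is measured by a family $\mathcal R$ of *objectives* $r:\Theta\times\mathcal Y\to[-1,1]$. They are continuous and convex in $\theta$, and the zero function is one of them. The regret is

$$R_T:=\max_{t\le T}\ \sup_{r\in\mathcal R}\ \sum_{s\le t}r(\theta_s,y_s).$$

The *standard objectives* are zero and the functions $f_i(\theta,y)-f_i(u,y)$, for $i\in[m]$ and $u\in\Theta$. They ask for no regret under every loss. Other families express general approachability targets. We write $R^*(T,B)$ for the infimum of the worst-case regret over $B$-conservative algorithms.

As in [2], an ordinary online algorithm $\mathcal A$ serves as a subroutine. Before round $t$ it outputs $r_t\in\operatorname{conv}\mathcal R$, so that

$$\sum_{s\le t}\big[r(\theta_s,y_s)-r_s(\theta_s,y_s)\big]\le\xi_T\qquad\text{for all }r\in\mathcal R,\ t\le T.\tag{1}$$

For finite $\mathcal R$, exponential weights gives $\xi_T=\sqrt{2T\ln|\mathcal R|}$ [5]. For the standard objectives, run one OCO algorithm per loss and combine them by exponential weights. With $G$-Lipschitz losses and diameter $D$, gradient descent [27] gives $\xi_T=DG\sqrt T+\sqrt{2T\ln(m+1)}$. Without the Lipschitz assumption, finite nets of $\Theta$ give $\xi_T=o(T)$.

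We use two standard facts.

- *Pinsker's inequality.* If $\mathrm{KL}(\mu\|\nu)\le\delta$, the total variation distance is at most $\kappa:=\sqrt{\delta/2}$. Expectations of $[-1,1]$-valued functions then differ by at most $2\kappa$.
- *The minimax theorem* [7]. Let $X$ be compact and convex, and let $Y$ be convex. If a real function $F$ is concave and continuous in $x$ and convex in $y$, then $\max_X\inf_YF=\inf_Y\max_XF$.

Throughout, $L:=\ln(3+2T+2T/B)$.

## 4 The Conservative Barrier Algorithm

We first define the set that replaces the conservative ball of [2]. We then describe CB and bound its regret.

### 4.1 The Conservative Set

**Definition 2.** *For a distribution $\mu$ on $\mathcal Y$ and $\delta,b\ge0$, the conservative set is*

$$S(\mu,\delta,b):=\{\theta\in\Theta:\ g_i(\theta,\nu)\ge-b\ \text{ for all } i\text{ and all }\nu\text{ with }\mathrm{KL}(\mu\|\nu)\le\delta\}.$$

*We define*

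$$\omega(\delta,b):=\sup_\mu\ \min_{\theta\in S(\mu,\delta,b)}\ \sup_{r\in\mathcal R}r(\theta,\mu),\qquad V(T,B):=\sup_{0<n\le T}n\,\omega(1/n,B/n),$$

*where $n$ ranges over real numbers.*

The conservative set is compact and convex, and it contains $\tilde\theta$. The function $\omega$ takes values in $[0,1]$, is nondecreasing in $\delta$ and is nonincreasing in $b$.

Blackwell's condition for the objectives and constraints together is $\omega(0,0)=0$. Under it, Pinsker's inequality gives $V(T,B)=0$ for $B\ge\sqrt{2T}$. Thus $V$ measures the cost of allowances below $\sqrt T$.

The next lemma shows that a robustly harmless gamble either carries no risk or can make a budget grow exponentially.

**Lemma 1** (cf. [12]). *Let $\mu$ be finitely supported and $\delta>0$. Let $h$ be continuous, with $\min h<0$ and $\mathbb E_\nu h\ge0$ whenever $\mathrm{KL}(\mu\|\nu)\le\delta$. Then some $\lambda>0$ satisfies $1+\lambda h\ge0$ on $\mathcal Y$ and $\mathbb E_\mu\ln(1+\lambda h)\ge\delta$.*

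*Proof.* Let $\min h=h(y_0)=-h_0$, and let $\lambda$ maximize $\psi(\lambda):=\mathbb E_\mu\ln(1+\lambda h)$ on $[0,1/h_0]$. Put $A:=\psi'(\lambda)=\mathbb E_\mu[h/(1+\lambda h)]$. Optimality gives $\lambda A\ge0$ and $A(1-\lambda h_0)\le0$.

Let $\nu$ be the measure $\mu/(1+\lambda h)$ plus a mass $\lambda A$ at $y_0$. It is a probability distribution with

$$\mathbb E_\nu h=A(1-\lambda h_0)\le0,\qquad \mathrm{KL}(\mu\|\nu)\le\psi(\lambda).$$

If $\psi(\lambda)<\delta$, mixing $\nu$ with a small further mass at $y_0$ contradicts the hypothesis. Hence $\psi(\lambda)\ge\delta$, which also forces $\lambda>0$. ∎

### 4.2 Description of the CB Algorithm

CB gives each loss an account $W_i$ containing half of the allowance. The other half is a reserve, from which it may move an amount $\sigma$ into every account at a price. Set

$$N:=\frac T{mL},\qquad\beta:=\frac B{22mL},\qquad \Lambda\ge\max\Big\{1,\ V(N,\beta),\ \frac{\xi_T}{mL}\Big\}.$$

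For $a=(\theta,\sigma)\in\Theta\times[0,\beta]$, define $h_i(a,y):=w_{t,i}\,g_i(\theta,y)+\sigma$ and

$$F_t(a,y):=r_t(\theta,y)+\frac{\Lambda\sigma}{\beta}-8\Lambda\sum_{i=1}^m\ln\Big(1+\frac{h_i(a,y)}{W_{t,i}}\Big).$$

We set $F_t=+\infty$ if the argument of a logarithm is not positive.

**Algorithm 1** CB

**Require:** subroutine $\mathcal A$, allowance $B$, default $\tilde\theta$, parameter $\Lambda$

1. Set $W_{1,i}\leftarrow B/2$ for all $i$.
2. For $t\in[T]$:
   - Observe the stakes and get $r_t$ from $\mathcal A$.
   - Choose $a_t=(\theta_t,\sigma_t)$ minimizing $\sup_yF_t(a,y)$.
   - Play $\theta_t$ and observe $y_t$.
   - Set $W_{t+1,i}\leftarrow W_{t,i}+h_i(a_t,y_t)$ for all $i$.

Each round requires a convex program in $d+1$ variables, whose objective is a maximum over the outcomes.

### 4.3 Analysis of the CB Algorithm

The main step shows that the learner can always either incur little regret or increase the logarithm of some account in proportion to its regret.

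**Lemma 2.** *If all accounts are positive, then $\min_a\sup_yF_t(a,y)\le2\Lambda/N$.*

*Proof.* We omit the index $t$. Let $\mathcal D$ be the convex set of those $a$ for which $W_i+h_i(a,y)>0$ for all $i$ and $y$. Fix a finitely supported $\mu$. We first find $a\in\mathcal D$ with $F(a,\mu)\le2\Lambda/N$.

Consider the *levels* $n=N,N/2,N/4,\dots$, ending at the first level that is at most $1$. At this last level put $a_n:=(\tilde\theta,0)$. At every other level put $a_n:=(\theta_n,\beta/n)$, where $\theta_n$ minimizes $\sup_rr(\cdot,\mu)$ over $S(\mu,1/n,\beta/n)$. By the choice of $\Lambda$, the first two terms of $F(a_n,\mu)$ sum to at most $2\Lambda/n$.

The function $h_{n,i}:=h_i(a_n,\cdot)$ has nonnegative mean under every $\nu$ with $\mathrm{KL}(\mu\|\nu)\le1/n$. Let $\lambda_{n,i}$ be given by Lemma 1, or let $\lambda_{n,i}=\infty$ if $h_{n,i}\ge0$. Put $\rho_n:=\min_i\lambda_{n,i}W_i$. By concavity in $x$, every finite $x\in[0,\rho_n]$ satisfies

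$$1+xh_{n,i}/W_i\ge0,\qquad\mathbb E_\mu\ln(1+xh_{n,i}/W_i)\ge0\qquad\text{for all }i.\tag{2}$$

The first inequality is strict if $x<\rho_n$. If $x=\rho_n$, the expectation is at least $1/n$ for some $i$.

Let $n$ be the largest level with $\rho_n>2$. It exists because $\rho=\infty$ at the last level. If $n=N$, take $a=a_N$ and apply (2) with $x=1$.

Otherwise, put $\tau:=\rho_{2n}/2\le1$ and $a:=(1-\tau)a_n+\tau a_{2n}$. Concavity of the gains gives

$$1+\frac{h_i(a,\cdot)}{W_i}\ \ge\ \frac12\Big(1+\frac{2(1-\tau)h_{n,i}}{W_i}\Big)+\frac12\Big(1+\frac{\rho_{2n}h_{2n,i}}{W_i}\Big)>0 .$$

So $a\in\mathcal D$. By concavity of the logarithm and (2), every expected logarithm in $F(a,\mu)$ is nonnegative, and one is at least $1/(4n)$. Hence

$$F(a,\mu)\le\frac{2\Lambda}n-\frac{8\Lambda}{4n}=0.$$

Now take a finite set of outcomes and $\varepsilon>0$. The minimax theorem gives $a\in\mathcal D$ with $F(a,y)\le2\Lambda/N+\varepsilon$ for every $y$ in that set. The sets $\{a:F(a,y)\le2\Lambda/N+\varepsilon\}$, indexed by $y$ and $\varepsilon$, therefore have the finite intersection property. They are compact, so they have a common point. ∎

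**Theorem 1.** *CB is $B$-conservative and has regret at most $10mL\Lambda+\xi_T$. In particular,*

$$R^*(T,B)\le10mL\Big[1+V\Big(\frac T{mL},\frac B{22mL}\Big)\Big]+11\,\xi_T .$$

*Proof.* By Lemma 2 and induction, $F_t(a_t,y_t)\le2\Lambda/N$ and the accounts stay positive. Each account is at most $B/2+T+TB$, so $\ln(W_{t+1,i}/W_{1,i})\le L$. Summing over rounds, the logarithms telescope:

$$\sum_{s\le t}r_s(\theta_s,y_s)+\frac\Lambda\beta\sum_{s\le t}\sigma_s\le2mL\Lambda+8mL\Lambda.\tag{3}$$

Together with (1), this proves the regret bound.

Applying (1) to $r=0$ shows that the first sum in (3) is at least $-\xi_T\ge-mL\Lambda$. Thus $\sum_{s\le t}\sigma_s\le11mL\beta=B/2$, and

$$Z_{t+1,i}=W_{t+1,i}+B/2-\sum_{s\le t}\sigma_s>0.\qquad∎$$

Lemma 2 concerns a single round. The default, the losses and the objectives may therefore change arbitrarily over time. It is enough that they are revealed before the learner acts, that (1) holds, and that each round's problem has $V(N,\beta)\le\Lambda$. This covers the time-varying defaults asked about in [2].

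## 5 Optimality of the CB Algorithm

An online learner appears to have more options than the designer of Definition 2. It can expose one loss to risk and compensate it later at the expense of another. We defeat all such strategies by making each stake a slowly increasing function of the corresponding budget. Every fluctuation of a budget then has a second-order cost that later transfers cannot undo.

**Theorem 2.** *Let $K:=2304\,mL^2$. Then*

$$R^*(T,B)\ge\frac{V(KT,\,12KB)}{4K}-\frac14 .$$

*This holds even if the stakes are restricted to $[1/2,1]$.*

*Proof.* Fix a $B$-conservative algorithm with worst-case regret $R$, a distribution $\mu$ and an integer $n\in[T]$. Put

$$p:=\frac1{4mn},\qquad\delta:=\frac p{576L^2}=\frac1{Kn}.$$

We construct a point of $S(\mu,\delta,6B/n)$ at which all objectives have mean at most $2R/n$.

*Step 1: the adversary.* Define $U$ on $[0,B+T]$ by

$$U(0)=0,\qquad U'(z)=2-\frac{\ln(1+z/B)}L .$$

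Then $1\le U'\le2$, so $z\le U(z)\le2z$. Also $U''(z)=-1/(L(z+B))$. The adversary announces $w_{t,i}:=1/U'(Z_{t,i})$ and draws the outcomes independently from $\mu$.

*Step 2: one round.* Fix $t$, $i$ and the past. Write $Z$, $w$ and $g$ for $Z_{t,i}$, $w_{t,i}$ and $g_i(\theta_t,\cdot)$. The algorithm must be conservative for every possible outcome, so $Z+wg\ge0$ on all of $\mathcal Y$. In particular, $g\ge-2Z$.

We truncate rare large gains. Let $c=c_{t,i}$ be the smallest number with $c\ge2(Z+B)$ and $\mu(g>c)\le p$. Put $h:=\min\{g,c\}$ and $Q:=\mathbb E_\mu h^2/c$. Then $|h|\le c$ and $Z+wh\in[0,B+T]$. If $c>2(Z+B)$, minimality gives $\mu(h=c)\ge p$, so $Q\ge pc$. In either case,

$$c\le2(Z+B)+Q/p.\tag{4}$$

For $z$ between $Z$ and $Z+wh$, we have $z+B\le3c/2$, and thus $U''(z)\le-2/(3Lc)$. Since $wU'(Z)=1$ and $w\ge1/2$, Taylor's formula gives

$$\mathbb E_\mu U(Z+wh)\le U(Z)+\mathbb E_\mu h-\frac Q{12L}.\tag{5}$$

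Let $\mathrm{KL}(\mu\|\nu)\le\delta$ and $x:=24Lc$. The variational formula for relative entropy gives

$$\mathbb E_\mu\ln(1+h/x)\le\delta+\ln\mathbb E_\nu(1+h/x)\le\delta+\mathbb E_\nu h/x .$$

Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and then (4), we get

$$\mathbb E_\nu h\ge\mathbb E_\mu h-\frac Q{24L}-\frac{pc}{24L}\ge\mathbb E_\mu h-\frac Q{12L}-p(Z+B).$$

Since $g\ge h$ and $Z\le U(Z)$, combining this with (5) yields

$$g_i(\theta_t,\nu)\ge\mathbb E_\mu U(Z+wh)-(1+p)U(Z)-pB.\tag{6}$$

*Step 3: averaging.* Define weights by $\pi_1:=1$ and

$$\pi_{t+1}:=\frac{\pi_t}{1+p}\,\mathbf 1\{g_i(\theta_t,y_t)\le c_{t,i}\text{ for all }i\}.$$

They are nonincreasing, and $\pi_t$ is determined before $y_t$ is drawn. For $t\le n$,

$$\mathbb E\pi_t\ge[(1-mp)(1-p)]^{n}\ge1-n(m+1)p\ge1/2.$$

Hence $P:=\mathbb E\sum_{t\le n}\pi_t\ge n/2$. Let

$$\bar\theta:=\frac1P\,\mathbb E\sum_{t\le n}\pi_t\theta_t\in\Theta .$$

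This point depends on neither $i$ nor $\nu$.

If $\pi_{t+1}\ne0$, no truncation occurred at round $t$. As $U\ge0$, we therefore always have

$$\pi_tU\big(Z+wh(y_t)\big)\ge(1+p)\,\pi_{t+1}U(Z_{t+1,i}).$$

Multiply (6) by $\pi_t$, take expectations and sum. The terms in $U$ telescope, giving

$$\mathbb E\sum_{t\le n}\pi_t\,g_i(\theta_t,\nu)\ge-(1+p)U(B)-npB\ge-3B.$$

By concavity, $g_i(\bar\theta,\nu)\ge-6B/n$. Thus $\bar\theta\in S(\mu,\delta,6B/n)$.

For $r\in\mathcal R$, all partial sums of $r(\theta_t,y_t)$ are at most $R$. Summation by parts gives $\sum_{t\le n}\pi_tr(\theta_t,y_t)\le R$. Taking expectations and using convexity, $r(\bar\theta,\mu)\le R/P\le2R/n$. Since $\mu$ was arbitrary,

$$\omega\big(1/(Kn),\,6B/n\big)\le2R/n.$$

*Step 4: conclusion.* For real $x\in[K,KT]$, take $n=\lfloor x/K\rfloor\ge x/(2K)$. Monotonicity of $\omega$ gives $x\,\omega(1/x,12KB/x)\le4KR$. For $x<K$, the left side is at most $K$. Hence $V(KT,12KB)\le K+4KR$. ∎

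The two theorems combine into our main result.

**Corollary 1.** *For every problem, every $T$ and every $B>0$, with $M:=12K=O(mL^2)$,*

$$\frac{V(T,MB)}M-1\ \le\ R^*(T,B)\ \le\ M\big[1+V(T,B/M)\big]+11\,\xi_T .$$

Some variation in the stakes is necessary for Theorem 2. Take $\theta=(x,u)\in[0,1]\times[-1,1]$, default $(0,0)$, outcomes $y=\pm1$, gains $g_1=-g_2=(xy+u)/4$, and the objective $1-x$. With unit stakes, playing $x_t=1$ and $u_t=-y_{t-1}$, with $y_0=0$, is $\frac14$-conservative and has zero regret. Yet taking $\mu$ uniform and $\nu$ with mean $\pm T^{-1/2}$ shows that $V(T,B)\ge T-4B\sqrt T$ for $T\ge2$.

## 6 Applications

We now evaluate the characterization. The objectives are standard unless stated otherwise. The lower bounds in Theorems 3 and 5 hold even with unit stakes. Write

$$\Delta_i(\mu):=\max_\theta g_i(\theta,\mu),$$

and call loss $i$ *satisfied* at $\mu$ if $\Delta_i(\mu)=0$.

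### 6.1 Learning with an Arbitrarily Small Allowance

Theorem 1 of [2] shows that a zero allowance can prevent the learner from moving. The following condition decides whether every positive allowance suffices.

**(C)** For every $\mu$, some $\theta$ minimizes all the losses $f_i(\cdot,\mu)$ and has $g_i(\theta,y)\ge0$ for every $y$ and every loss $i$ satisfied at $\mu$.

In words, a party with nothing to gain must bear no risk.

**Theorem 3.** *If (C) holds, then $R^*(T,B_T)=o(T)$ for every allowance $B_T\ge\exp(-o(T))$. If (C) fails, there is $c>0$ such that $R^*(T,B)\ge cT$ for all $T$ and all $B<c$.*

*Proof.* Assume (C), let $\theta_\mu$ be the parameter it provides, and fix $\varepsilon>0$. Let $O_\mu$ be the set of $\nu$ such that $\sup_rr(\theta_\mu,\nu)<\varepsilon$ and $g_i(\theta_\mu,\nu)>0$ for every $i$ not satisfied at $\mu$. This set is weakly open and contains $\mu$. On it, all gains of $\theta_\mu$ are nonnegative.

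The distributions on $\mathcal Y$ form a compact space under the Prokhorov metric, which is bounded by total variation. By Lebesgue's number lemma and Pinsker's inequality, there is $\delta>0$ such that every relative entropy ball of radius $\delta$ lies in some $O_\mu$. Hence $\omega(\delta,0)\le\varepsilon$. It follows that $V(N,0)=o(N)$. Since $L=o(T)$, Theorem 1 gives the first claim.

Suppose now that (C) fails at $\mu$. By compactness there is $c>0$ such that every $\theta$ has either $\sup_rr(\theta,\mu)\ge c$, or $g_i(\theta,y)\le-c$ for some $y$ and some satisfied $i$.

Use unit stakes and independent outcomes with law $\mu$. For satisfied $i$ we have $\mathbb EZ_{t,i}\le B$, and $g_i(\theta_t,y)\ge-Z_{t,i}$ for all $y$. So $\bar\theta:=\frac1T\sum_t\mathbb E\theta_t$ has $g_i(\bar\theta,y)\ge-B>-c$. Therefore $\mathbb ER_T\ge T\sup_rr(\bar\theta,\mu)\ge cT$. ∎

### 6.2 Two Losses and Finite Games

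**Theorem 4.** *We have $R^*(T,B)=O(\sqrt{TL}+\xi_T)$ for all $B>0$ in each of these cases:*

1. *$m=1$, the objectives are arbitrary, and $\omega(0,0)=0$;*
2. *$m=2$, and the losses have a common minimizer under every $\mu$;*
3. *$\Theta$ is a polytope, $\mathcal Y$ is finite, the losses are affine in $\theta$, and (C) holds.*

*The constant is universal in the first two cases and depends on the problem in the third.*

*Proof.* By Theorem 1 and the trivial bound $R^*\le T$, it suffices to show $\omega(\delta,0)=O(\kappa)$, where $\kappa=\sqrt{\delta/2}$. Fix $\mu$, and let $\nu$ range over the ball $\mathrm{KL}(\mu\|\nu)\le\delta$.

*Cases 1 and 2.* The set $X:=\{\theta:\sup_rr(\theta,\mu)\le2\kappa\}$ is compact and convex. For each $\nu$, the hypothesis gives a parameter with $\sup_rr(\theta,\nu)=0$ and $g_1(\theta,\nu)\ge0$. This parameter lies in $X$. By the minimax theorem, a single $\theta\in X$ has $g_1(\theta,\nu)\ge0$ for all $\nu$. This proves case 1.

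In case 2, label the losses so that $\Delta_2(\mu)\ge\Delta_1(\mu)$. If $\Delta_2(\mu)\le4\kappa$, use $\tilde\theta$. Otherwise, the parameter just found also has $g_2(\theta,\nu)\ge\Delta_2(\mu)-4\kappa>0$.

*Case 3.* Each $\Delta_i$ is a maximum of finitely many linear functions. Hoffman's theorem [11] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence there are $H\ge1$ and $\bar\varepsilon>0$ with the following property. If $\Delta_i(\mu)\le\varepsilon\le\bar\varepsilon$ for all $i$ in a set $J$, then all losses in $J$ are satisfied at some $\mu^*$ within total variation $H\varepsilon$ of $\mu$. Here $\bar\varepsilon$ is chosen, by compactness, to exclude the sets $J$ that are never jointly satisfied.

Let $\varepsilon_j:=(5H)^j\kappa$. We may assume $\varepsilon_m\le\bar\varepsilon$, since otherwise $\omega\le1=O(\kappa)$. Choose $j\in\{0,\dots,m\}$ such that no $\Delta_i(\mu)$ lies in $(\varepsilon_j,\varepsilon_{j+1}]$. Take $J:=\{i:\Delta_i(\mu)\le\varepsilon_j\}$, the corresponding $\mu^*$, and the parameter $\theta$ that (C) provides at $\mu^*$.

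Then $\sup_rr(\theta,\mu)\le2H\varepsilon_j=O(\kappa)$. For $i\in J$, the gain of $\theta$ is nonnegative at every outcome. For $i\notin J$,

$$g_i(\theta,\nu)\ge5H\varepsilon_j-2H\varepsilon_j-2\kappa>0.\qquad∎$$

The hypothesis of case 2 is necessary for sublinear regret even without a constraint. Case 3 and Theorem 3 give a dichotomy for finite games: with a small constant allowance, the regret is either $O(\sqrt{T\log T})$ or linear.

As an example, consider a randomized forecast of an event with finitely many outcomes, used by $m$ decision makers with finitely many actions each. Each best responds to the forecast, and keeps its response to the default forecast whenever that response is optimal. Take $\Theta$ to be the simplex over the resulting action profiles. Forecasting $\mu$ verifies (C). So, in expectation over the forecast's randomization, one public forecast gives everyone regret $O(\sqrt{T\log T})$, while nobody ever trails the default by more than $1/T$.

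### 6.3 Three Losses

With three losses the picture changes. We first bound the risk that a nearly satisfied loss can bear.

**Lemma 3.** *Suppose that loss $i$ starts $n$ rounds with budget $B$ and has unit stakes in them. Let the outcomes be independent with law $\mu$, and let $\Delta_i(\mu)\le\Delta$. If $\eta:=(B+n\Delta)/\sqrt n\le1$, every $B$-conservative algorithm has*

$$\mathbb E\sum_{t\le n}|g_i(\theta_t,y_t)|\le4n\sqrt\eta .$$

*Proof.* The process $X_t:=Z_{t,i}+(n+1-t)\Delta$ is a nonnegative supermartingale starting at $\eta\sqrt n$. Stop it when it reaches $\sqrt n$, which happens with probability at most $\eta$. The stopped process stays in $[0,2\sqrt n]$, where $\phi(x):=4\sqrt n\,x-x^2$ is nonnegative and nondecreasing.

Since $\phi(x+u)=\phi(x)+\phi'(x)u-u^2$, the expected sum of its squared increments is at most $\phi(X_1)\le4\eta n$. By Cauchy–Schwarz, the rounds before stopping contribute at most $2n\sqrt\eta+n\Delta$ to the claimed sum. The other rounds contribute at most $\eta n$. Finally, $\Delta\le\eta\le\sqrt\eta$. ∎

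**Theorem 5.** *For every $k\in(1,\infty]$ there are three Lipschitz convex losses, with $d=3$ and four outcomes, that are jointly learnable with regret $O(\sqrt T)$ and satisfy*

$$c_k\,T^{1-\frac1{2k}}\le R^*(T,B)\le C_k\,L^{\frac1{2k}}\,T^{1-\frac1{2k}}\qquad\text{for all }0<B\le2^{-13}\sqrt T ,$$

*where $c_k,C_k>0$ depend only on $k$.*

*Proof.* Let $1/q+1/k=1$. Take $\mathcal Y=\{0,1\}\times\{-1,1\}$, default $0$, and

$$\Theta=\{(u,v,x)\in[0,1]^3:u+v\le1\}.$$

Let $f_i=\frac12-g_i$, where

$$4g_1=xy_1-x^q/q-vy_2,\qquad4g_2=uy_2,\qquad4g_3=(u+v)y_1 .$$

Write $(a,b)$ for the mean of $\mu$. A common minimizer takes the best $x$ for the first loss, with $(u,v)=(1,0)$ if $b\ge0$ and $(0,1)$ otherwise. By the minimax theorem, an unconstrained learner can ensure $r_t(\theta_t,y)\le0$ for all $y$. Its regret is then at most $\xi_T=O(\sqrt T)$.

*Lower bound.* Let $y_2$ be a fair sign independent of $y_1$. For finite $k$, choose $a^k=2^{-13}/\sqrt T$, so that $\Delta_1=a^k/(4k)$. For $k=\infty$, choose $a=1$, so that $\Delta_1=0$. In both cases $\Delta_2=0$, and Lemma 3 applies to the first two losses with $\eta\le2^{-12}$.

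Since $\mathbb E_\mu|4g_1|\ge v$ and $|4g_2|=u$, we get $\mathbb E\sum_t(u_t+v_t)\le32T\cdot2^{-6}=T/2$. The expected regret of the third loss is thus at least $aT/8$.

*Upper bound.* The case $k=\infty$ is trivial. Otherwise put $a_0:=\max\{a-\kappa,0\}$ and $x:=a_0^{k-1}$. Under every $\nu$ in the ball, $xy_1-x^q/q$ has mean at least $a_0^k/k$. Under $\mu$, this mean is within $\kappa$ of optimal. Choose $(u,v)$ as follows.

- If $b\ge2\kappa$, take $(1,0)$.
- If $b<2\kappa$ and $b+2\kappa\le a_0^k/k$, take $(0,1)$.
- Otherwise take $(0,0)$. In this case $|b|<2\kappa$ and $a\le\kappa+(4k\kappa)^{1/k}$.

In each case all gains are nonnegative under $\nu$, and every loss is within $O(\kappa^{1/k})$ of its minimum under $\mu$. Hence $\omega(\delta,0)=O(\delta^{1/(2k)})$, and Theorem 1 applies. ∎

For $k=2$ the losses are linear or quadratic, and the rate is $T^{3/4}$. For $k=\infty$, the constraint of [2] on all three losses forces linear regret up to a horizon of order $1/\alpha^2$. The additive cost $1/\alpha^2$ that appears in the analysis of CP is therefore unavoidable with three losses.

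Lemma 3 also shows that Theorem 1 must depend polynomially on $m$. Take $m$ copies of the gain $\theta y/2$, with $\theta\in[0,1]$ and $y=\pm1$, so that $V(T,0)=O(\sqrt T)$. Split the horizon into $m$ blocks of length $n$, and give loss $i$ stake one in block $i$ and zero elsewhere. Let the outcomes have mean $2^{-8}/\sqrt n$, and let $B\le2^{-9}\sqrt n$. The lemma bounds the expected average of $\theta_t$ by $1/2$ in every block, so the regret is $\Omega(\sqrt{mT})$.

## 7 Conclusions

We characterized the regret of online learning under conservativeness constraints on several losses. Up to the factors in Corollary 1, an adversarial online learner can do exactly as well as an offline designer who certifies each deviation from the default on a relative entropy ball. The CB algorithm attains this value with one convex program per round.

Two questions remain. The first is to replace the factor $m$ by a problem-dependent quantity, which would allow infinite families of losses. The second is to find the rates for general problems with exactly constant stakes. There, Theorem 1 still holds, but the example in Section 5 shows that transfers between budgets can improve on it.
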